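# Fishing in Poisson Streams with a Finer Net: The Minimax Risk of Shared Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the rates of $N$ Poisson packet flows can be estimated from $n$ periodic readings of $M\ll N$ shared counters. Existing risk bounds for expander-based counters contain the total rate of all but the $k$ largest flows, where $k<M$, and this term does not decrease with $n$. We show that it can be removed. A linear program built from joint cumulants of the counter increments satisfies the existing bound and, given enough readings, resolves $k^r$ flows from cumulants of order $r$. We also prove a converse for every binary counter matrix, deterministic or random. Together, these results give the minimax $\ell_1$ risk for heavy-tailed rates, up to constant factors in the risk and polylogarithmic factors in the number of counters. As $n$ grows, the cost of sharing counters alternates between polynomial decay and plateaus.

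## I. Introduction

A router that carries a very large number of flows cannot devote a fast counter to each one. Practical measurement schemes therefore rely on the fact that a few large flows, the whales, account for most packets. Estan and Varghese [3] track only those flows, while Counter Braids [4] lets all flows share counters through a sparse graph.

Raginsky, Jafarpour, Willett and Calderbank [1] posed the statistical version of the problem. The flows are Poisson processes with an unknown rate vector $\lambda\in\mathbb R_+^N$, and the counters are read $n$ times at intervals of length $\tau$. Using $O(k\log(N/k))$ counters wired by an expander, they proved [1, Theorem 4] that

$$
\mathbb E\|\hat\lambda-\lambda\|_1\le 4\sigma_k(\lambda)+\frac{\|\lambda^{1/2}\|_1}{\sqrt{n\tau}}. \tag{1}
$$

Here $\sigma_k(\lambda)$ is the total rate of the minnows, the flows outside the $k$ largest. Their penalized likelihood bounds, and the sharper ones in the journal version [2], also contain $\sigma_k(\lambda)$. All of these estimators use only the last reading.

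It is known that repeated readings carry more information. Vardi [5] showed that Poisson rates are identifiable whenever the columns of a binary routing matrix are distinct and nonzero. Lev-Ari, Ephraim and Mark [6] extended his moment method to higher cumulants. Their error bound assumes full column rank of the cumulant equations and depends on their conditioning. Kota et al. [7] proved identifiability of Poisson rates from very few compressive measurements and demonstrated recovery numerically.

For Gaussian sources, covariances can identify nearly $M^2$ active coordinates from $M$ measurements [8], [9], and products of sparse random graphs have been used to sketch covariance matrices [10]. Ramesh, Murthy and Tyagi [11] found the sample complexity of support recovery when each sample has a fresh Gaussian matrix. These works do not determine the best risk attainable in the problem of [1], where one binary matrix is chosen freely and then held fixed.

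### A. Our contribution

We first strengthen (1). For any fixed $p\ge2$, our design has $O(k\log(2N/k))$ counters and makes $O(\log(2N/k))$ increments per packet. A single linear program, which needs no information about $\lambda$, satisfies (1). Simultaneously for all $2\le r\le p$ and $k\le K\le k^r$, it also satisfies

$$
\mathbb E\|\hat\lambda-\lambda\|_1\le 4\sigma_K(\lambda)+10\frac{\|\lambda^{1/2}\|_1}{\sqrt{n\tau}}
+C_p\frac{K(1+v)^{r/2}}{\tau}\sqrt{\frac{\log(Nn)}{n}},
$$

where $v=\tau\sigma_k(\lambda)/k$ (Theorem 4). The last term does not depend on the sizes of the whales. The error floor falls from $\sigma_k$ to $\sigma_{k^p}$, and it vanishes for every $\lambda$ when $N\le k^p$.

We then prove a converse (Theorem 7). It covers dense and algebraically designed matrices, and estimators that exploit the integrality of the counts. Combining the two bounds gives the minimax risk over the heavy-tail class of [1] (Theorem 8). It also shows that the improvement is unavailable to estimators that use only the last reading.

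The idea of matching cumulants comes from [5], [6]. The new results are the finite-sample inequality, the converse for arbitrary matrices, and the resulting minimax characterization.

### B. Notation

Let $[N]=\{1,\dots,N\}$. For $u\in\mathbb R^N$ and $S\subseteq[N]$, the vector $u^S$ agrees with $u$ on $S$ and vanishes elsewhere, and $u(S)=\sum_{i\in S}u_i$. We write $\sigma_k(u)=\min_{|S|\le k}\|u-u^S\|_1$. The law $\mathrm{Poi}(\mu)$ has independent Poisson coordinates with mean vector $\mu$. Logarithms are natural unless a base is shown. The positive constants $C,c$ depend only on their subscripts and may change between occurrences.

## II. Problem formulation

Let $X_t$ be the vector of packet counts at time $t\tau$. Given a matrix $A\in\{0,1\}^{M\times N}$, we observe $Y_t=AX_t$ for $t=1,\dots,n$. Equivalently, with $\mu=\tau\lambda$, we observe the increments

$$
y_t=Ax_t,\qquad x_1,\dots,x_n\ \text{i.i.d. }\mathrm{Poi}(\mu).
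$$

Write $\bar x=X_n/n$. We identify a counter with the set $B$ of flows that feed it, so its increment is $x_t(B)$.

This is the model in which (1) is proved. Counters that share a flow are dependent, so the product formula displayed for $Y_n$ in [1] describes only its marginals. Our estimator uses this dependence.

As in [1], an estimator may use all $n$ readings, and its risk is $R(\hat\lambda,\lambda)=\mathbb E\|\hat\lambda-\lambda\|_1$. With one counter per flow, the estimator $\bar x/\tau$ has risk at most

$$
\rho(\lambda)=\sum_{i=1}^N\min\Big\{2\lambda_i,\sqrt{\frac{\lambda_i}{n\tau}}\Big\}\le\frac{\|\lambda^{1/2}\|_1}{\sqrt{n\tau}}.
$$

For $\alpha,L>0$, the heavy-tail class and its minimax risk are

$$
\Sigma_{\alpha,L}=\{\lambda\in\mathbb R_+^N:\ \|\lambda\|_1\le L,\ \sigma_t(\lambda)\le Lt^{-\alpha}\text{ for all integers }t\ge1\},
$$

$$
R^*_M=\inf_A\ \inf_{\hat\lambda}\ \sup_{\lambda\in\Sigma_{\alpha,L}}R(\hat\lambda,\lambda).
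$$

We allow $A$ to be drawn at random before measurement begins, independently of the traffic. The estimator then knows $A$, and the risk includes the average over $A$.

## III. Preliminaries

### A. Layered expanders and sparse recovery

A bipartite graph with left vertex set $[N]$ and left degree $D$ is a *$(K,\varepsilon)$-expander* if every left set $S$ with $|S|\le K$ has a neighborhood of size $|\mathcal N(S)|\ge(1-\varepsilon)D|S|$. We identify each right vertex with its set of neighbors, keeping multiplicities.

Fix integers $2\le k\le N$ and $p\ge2$, and set

$$
\varepsilon=\tfrac1{50},\qquad s=100pk,\qquad w=600ps,\qquad d=\lceil50\log_2(8eN/k)\rceil .
$$

Maps $h_{j,l}:[N]\to[w]$, for $j\in[d]$ and $l\in[p]$, define the following graphs.

- The graph $G$ joins flow $i$ to the $pd$ *counters* $(j,l,h_{j,l}(i))$.
- For $2\le r\le p$, the graph $G_r$ joins $i$ to the $d$ *cells of order $r$* labeled $(j,h_{j,1}(i),\dots,h_{j,r}(i))$.

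Thus a cell of order $r$ is an intersection $Q=B_1\cap\dots\cap B_r$ of $r$ specified counters. Only the counters are implemented in the router. There are $pdw=O(p^3k\log(2N/k))$ of them.

**Proposition 1.** *The maps can be chosen so that $G$ is a $(2s,\varepsilon/p)$-expander and each $G_r$ is a $(2k^r,\varepsilon)$-expander.*

*Proof.* Choose all values independently and uniformly. Each graph consists of $D$ independent random maps into sets of some size $W$, and must be a $(t_0,\gamma)$-expander. In every case $\gamma D=\varepsilon d$ and $W\ge2et_0/\gamma$.

Expose the $tD$ edges of a fixed set of $t\le t_0$ flows one at a time. Each repeats an earlier endpoint with conditional probability at most $t/W$. The probability of at least $\gamma tD$ repeats is therefore at most

$$
\Big(\frac{et}{\gamma W}\Big)^{\gamma tD}\le\Big(\frac{t}{2t_0}\Big)^{\varepsilon dt}.
$$

There are at most $(eN/t)^t$ such sets, so the graph fails with probability at most

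$$
\sum_{t\ge1}\Big(\frac{eN}{t_0}2^{-\varepsilon d}\Big)^t\le\sum_{t\ge1}\Big(\frac{k}{8t_0}\Big)^t\le\frac{k}{4t_0}.
$$

The sum over $t_0=2s,2k^2,\dots,2k^p$ is less than $1/4$. ∎

We need a variant of the null space estimate of Berinde et al. [12] in which some right vertices are discarded.

**Proposition 2.** *In a $(2K,\varepsilon)$-expander of left degree $D$, let $|S|\le K$. Suppose $\mathcal W\subseteq\mathcal N(S)$ contains at least $\beta D$ neighbors of every $i\in S$. Then, for all $u\in\mathbb R^N$,*

$$
\beta\|u^S\|_1\le\frac1D\sum_{Q\in\mathcal W}|u(Q)|+5\varepsilon\|u\|_1 .
$$

*Proof.* Put $\chi(T)=\sum_{Q\in\mathcal N(S)}(|Q\cap T|-1)_+$. We claim that $\chi(T)\le\frac52\varepsilon D|T|$ for every $T$. If $|T|\le2K$, then $\chi(T)\le D|T|-|\mathcal N(T)|\le\varepsilon D|T|$.

Otherwise, split $T\setminus S$ into at most $\lceil|T|/K\rceil$ blocks $T'$ of size at most $K$. Expansion of $S\cup T'$ shows that at most $\varepsilon D(K+|T'|)$ edges join $T'$ to $\mathcal N(S)$. Adding these counts to $\chi(T\cap S)$ gives $\chi(T)\le\varepsilon D(2|T|+K)$, which proves the claim.

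Let $T_t=\{i:|u_i|>t\}$. Separating the largest term of $u(Q)$ from the others gives

$$
|u(Q)|\ge\sum_{i\in Q}|u_i|-2\int_0^\infty(|Q\cap T_t|-1)_+\,dt .
$$

Sum over $\mathcal W$, and use the claim together with $\int_0^\infty|T_t|\,dt=\|u\|_1$. ∎

Through Section IV, $A$ is the adjacency matrix of the graph $G$ from Proposition 1. Suppose that $x,z\ge0$ and $Az=Ax$, and let $u=z-x$. Proposition 2 gives

$$
\|u^F\|_1\le\tfrac1{10}\|u\|_1\qquad\text{whenever }|F|\le s. \tag{2}
$$

The columns of $A$ have equal sums, so $\sum_iu_i=0$. Since $u\ge-x$, it follows that

$$
\|u\|_1=2\sum_i(-u_i)_+\le2\|u^S\|_1+2x(S^c)\qquad\text{for every }S. \tag{3}
$$

In particular,

$$
\|z-x\|_1\le4\sigma_s(x). \tag{4}
$$

### B. Joint cumulants under the Poisson model

The packet count of a cell is not observed, but its mean equals the joint cumulant of its counters. We estimate it with Good's roots-of-unity formula [13]. We will use the elementary bound

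$$
\mathbb Ee^{z(Z-b)}\le e^{bz^2},\qquad Z\sim\mathrm{Poi}(b),\quad -1\le z\le1. \tag{5}
$$

**Proposition 3.** *Let $Q=B_1\cap\dots\cap B_r$ with $r\ge2$, let $\omega=e^{2\pi\mathrm i/r}$, and define*

$$
\xi_Q=\frac1r\,\mathrm{Re}\prod_{l=1}^r\Big(\sum_{t=1}^r\omega^tx_t(B_l)\Big).
$$

*Then $\mathbb E\xi_Q=\mu(Q)$ and $\mathbb E\xi_Q^2\le r^{-2}\prod_{l=1}^r[4r^4(1+\mu(B_l))]$.*

*Proof.* The variables $V_i=\sum_{t=1}^r\omega^tx_{t,i}$ are independent, and

$$
\mathbb Ee^{zV_i}=\exp\Big(\mu_i\sum_{t=1}^r(e^{z\omega^t}-1)\Big)=1+\frac{r\mu_iz^r}{r!}+O(z^{2r}).
$$

Thus the moments of $V_i$ of orders $1,\dots,r-1$ vanish, and $\mathbb EV_i^r=r\mu_i$. In the expansion of $\mathbb E\prod_lV(B_l)$, only terms with all $r$ indices equal survive. Their sum is $r\mu(Q)$.

Next, apply (5) with $z=\pm(1+b)^{-1/2}$ and use $u^{2r}\le(2r)!\cosh u$. This gives

$$
\mathbb E(Z-b)^{2r}\le e\,(2r)!\,(1+b)^r\le(2r)^{2r}(1+b)^r .
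$$

Since $\sum_t\omega^t=0$, Minkowski's inequality yields $\|V(B_l)\|_{L^{2r}}\le2r^2\sqrt{1+\mu(B_l)}$. Hölder's inequality completes the proof. ∎

## IV. The cumulant estimation strategy

We attach a confidence interval to each cell using a median of means [14]. Cells whose counters contain a whale receive wide intervals, so they do little harm. Among the nonnegative traffic histories that explain the readings, we choose the one whose average is closest to satisfying all the intervals.

Set $q=\lceil8\log(3pdNn)\rceil$, and call an order $r\in\{2,\dots,p\}$ *active* if $n\ge qr$.

**Algorithm 1.**

1. For every nonempty cell $Q=B_1\cap\dots\cap B_r$ of active order, compute $q\lfloor n/(qr)\rfloor$ copies of $\xi_Q$ from disjoint blocks of $r$ increments. Split them into $q$ equal groups, and let $\hat\kappa_Q$ be a median of the group averages. Set
$$
\eta_Q=2\sqrt{q/n}\,\prod_{l=1}^r\sqrt{8r^4(1+\bar x(B_l))}.
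$$
2. Over $z_1,\dots,z_n\in\mathbb R_+^N$ and $\nu\in\mathbb R^N$, with $\bar z=n^{-1}\sum_tz_t$, minimize $\|\bar z-\nu\|_1$ subject to
$$
Az_t=y_t\ \text{ for all }t,\qquad|\nu(Q)-\hat\kappa_Q|\le\eta_Q\ \text{ for all cells in Step 1}.
$$
If this is infeasible, omit the cell constraints.
3. Output $\hat\lambda=\bar z/\tau$.

Step 2 is a linear program of size polynomial in $n$, $N$ and $p$.

**Theorem 4.** *Let $\lambda\in\mathbb R_+^N$ and $v=\tau\sigma_k(\lambda)/k$. The output of Algorithm 1 has the following properties.*

*(a) $R(\hat\lambda,\lambda)\le4\sigma_k(\lambda)+\rho(\lambda)$.*

*(b) If $v\le1$, then $R(\hat\lambda,\lambda)\le4e^{-k}\sigma_k(\lambda)+\rho(\lambda)$.*

*(c) For all integers $2\le r\le p$ and $k\le K\le k^r$,*

$$
R(\hat\lambda,\lambda)\le4\sigma_K(\lambda)+10\rho(\lambda)+\frac{20K}{\tau}\sqrt{\frac qn}\,\big[12r^4(1+v)\big]^{r/2}.
$$

*Proof.* Let $S_t$ index the $\min\{t,N\}$ largest rates. Write $u=\bar z-\bar x$ and $\Delta=\|\bar x-\mu\|_1$. Then $\tau\|\hat\lambda-\lambda\|_1\le\|u\|_1+\Delta$ and $\mathbb E\Delta\le\tau\rho(\lambda)$.

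(a) Applying (4) to each increment gives

$$
\|u\|_1\le\frac4n\sum_t\sigma_s(x_t)\le4\bar x(S_k^c). \tag{6}
$$

Now take expectations.

(b) Let $Z=x_t(S_k^c)\sim\mathrm{Poi}(kv)$. Since $x_t$ has integer entries and $s\ge4k$, we have $\sigma_s(x_t)\le(Z-3k)_+$. Moreover,

$$
\mathbb E(Z-3k)_+\le kv\,\mathbb P(Z\ge3k)\le kv\,e^{k(e-1)-3k}\le kv\,e^{-k}.
$$

Substitute this in the first inequality of (6).

(c) Put $\eta=2\sqrt{q/n}\,[12r^4(1+v)]^{r/2}$, so that the last term of the claim is $10K\eta/\tau$. If $n<qr$, then $\eta\ge v$ and the claim follows from (a). Assume from now on that $r$ is active.

*Validity of the intervals.* Consider a cell of any active order $r'$. By Proposition 3, each group average has variance at most

$$
V_Q=\frac qn\prod_{l=1}^{r'}\big[4r'^4(1+\mu(B_l))\big].
$$

By Chebyshev's and Hoeffding's inequalities, $|\hat\kappa_Q-\mu(Q)|\le2\sqrt{V_Q}$ except with probability $e^{-q/8}$. By (5) with $z=\pm1/4$, each counter satisfies

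$$
|\bar x(B)-\mu(B)|\le\tfrac12(1+\mu(B))
$$

except with probability $2e^{-n/8}\le2e^{-q/8}$.

There are at most $pdN$ nonempty cells and at most $pdN$ nonempty counters. Hence the event $\mathcal E$ that all these inequalities hold has probability at least $1-1/n$. On $\mathcal E$, the point $(x_1,\dots,x_n,\mu)$ is feasible in Step 2, so

$$
\|\bar z-\nu\|_1\le\Delta. \tag{7}
$$

*Flows obscured by whales.* Call a counter *heavy* if $\mu(B)>v$. For each map $h_{j,l}$, at most $k$ counters meet $S_k$ and at most $k$ others are heavy. There are therefore at most $2kpd=\varepsilon sd$ heavy counters.

Let $F$ be the set of flows that feed more than $2\varepsilon d$ heavy counters. Any $s$ members of $F$ would have fewer than

$$
\varepsilon sd+s(pd-2\varepsilon d)=(1-\varepsilon/p)\,pds
$$

neighbors, contradicting expansion. Thus $|F|<s$.

*Recovery.* Let $\mathcal W$ consist of the cells of order $r$ that meet $S_K\setminus F$ and have no heavy counter. Then $|\mathcal W|\le Kd$, and each flow in $S_K\setminus F$ lies in at least $0.96d$ of these cells.

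On $\mathcal E$, every $Q\in\mathcal W$ has $\eta_Q\le\eta$, and hence $|(\nu-\mu)(Q)|\le2\eta$. By (7), $\|u-(\nu-\mu)\|_1\le2\Delta$. Therefore

$$
\frac1d\sum_{Q\in\mathcal W}|u(Q)|\le2K\eta+2\Delta .
$$

Apply (2) to $F$, and apply Proposition 2 in $G_r$ to $S_K\setminus F$:

$$
\|u^{S_K}\|_1\le0.1\|u\|_1+\frac{2K\eta+2\Delta+0.1\|u\|_1}{0.96}\le\frac14\|u\|_1+\frac94(K\eta+\Delta).
$$

Combining this with (3) gives $\|u\|_1\le4\bar x(S_K^c)+9K\eta+9\Delta$ on $\mathcal E$. Off $\mathcal E$, (6) gives $\|u\|_1\le4kv+4\Delta$. Consequently,

$$
\mathbb E\|u\|_1\le4\tau\sigma_K(\lambda)+9\,\mathbb E\Delta+9K\eta+4kv/n .
$$

Since $4kv/n\le K\eta$, the claim follows. ∎

## V. A lower bound for every counter matrix

Theorem 4 pays a factor of about $v^{r/2}$ to resolve more than $k^{r-1}$ flows. We now show that some such payment is necessary. In this section $A$ is an arbitrary, possibly random, binary $M\times N$ matrix with columns $a_i$.

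As in lower bounds for sparse recovery [15], some coordinates will act as noise that hides the others. Integer-valued noise need not hide anything, because a suitable matrix may allow it to be decoded exactly. Gribelyuk et al. [16] address this issue for streaming problems by lattice smoothing. We instead use the principle, familiar from random walks on groups [17], that small entropy increments imply approximate translation invariance.

### A. A small masking set

For $\Omega\subseteq[N]$, let $W_\Omega=\sum_{i\in\Omega}Z_ia_i$, where the $Z_i$ are i.i.d. $\mathrm{Poi}(1)$ and independent of $A$. Let $\gamma_i(A)$ be the total variation distance between the conditional laws of $W_\Omega$ and $W_\Omega+a_i$ given $A$. Set

$$
m=\lceil C_0M\log(2M)\rceil,
$$

where $C_0$ is a sufficiently large absolute constant.

**Proposition 5.** *There is a set $\Omega$, depending only on the law of $A$, such that $|\Omega|<m$ and $\mathbb E\gamma_i(A)^2\le1/64$ for all $i\notin\Omega$.*

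*Proof.* For any $\Omega$ and $i\notin\Omega$,

$$
H(W_{\Omega\cup\{i\}}\mid A)-H(W_\Omega\mid A)=I(Z_i;W_\Omega+Z_ia_i\mid A).
$$

Fix $A$. Let $\gamma'$ and $\gamma''$ be the total variation distances from the laws of $W_\Omega$ and $W_\Omega+a_i$, respectively, to that of $W_\Omega+Z_ia_i$. The values $Z_i=0$ and $Z_i=1$ each have probability $1/e$. By Pinsker's inequality, the mutual information at this $A$ is at least

$$
\frac2e(\gamma'^2+\gamma''^2)\ge\frac{\gamma_i(A)^2}{e}.
$$

Start with the empty set, and add a violating index as long as one exists. Each addition raises the conditional entropy by at least $1/(64e)$.

Given $A$, each coordinate of $W_\Omega$ is a nonnegative integer variable with mean at most $|\Omega|$. Comparison with the geometric law bounds its entropy by $\log(e(1+|\Omega|))$. The final set therefore satisfies

$$
|\Omega|\le64eM\log(e(1+|\Omega|)),
$$

which implies $|\Omega|<m$. ∎

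### B. The score is nearly a polynomial

Fix this $\Omega$, a set $S\subseteq[N]\setminus\Omega$, an integer $J\ge1$, and numbers $b\ge J$ and $\delta>0$. Consider the mean vectors

$$
\mu_i=b\ \ (i\in\Omega),\qquad\mu_i=\theta_i\in[\delta,2\delta]\ \ (i\in S),\qquad\mu_i=0\ \text{ otherwise}. \tag{8}
$$

For fixed $A$, the score of one increment $y=Ax$ with respect to $\theta_i$ is

$$
\zeta_i(y)=\mathbb E_\theta[x_i/\theta_i-1\mid y].
$$

**Proposition 6.** *Fix $A$, an integer $r\ge2$, and $i\in S$ with $\gamma_i(A)\le1/4$. There is a polynomial $\phi_i$ in $|\Omega|$ variables, of total degree less than $r$ and not depending on $\theta$, such that*

$$
\mathbb E_\theta\big(\zeta_i(y)-\mathbb E_\theta[\phi_i(x^\Omega)\mid y]\big)^2\le8(J/b)^r+2\cdot4^{-J}(1+1/\delta).
$$

*Proof.* We first represent an extra packet of flow $i$ as a reweighting of the masking traffic. Let $P$ be the mass function of $W=W_\Omega$. On its support, define

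$$
g(w)=\min\Big\{1,\frac{P(w-a_i)}{P(w)}\Big\},\qquad\bar g(w)=1-\min\Big\{1,\frac{P(w+a_i)}{P(w)}\Big\}.
$$

Both functions take values in $[0,1]$, and $\mathbb E\bar g(W)=\gamma_i(A)\le1/4$. Shifting the summation variable in $\sum_w\min\{P(w),P(w+a_i)\}f(w+a_i)$ shows that, for bounded $f$,

$$
\mathbb Ef(W+a_i)=\mathbb E[g(W)f(W)]+\mathbb E[\bar g(W)f(W+a_i)]. \tag{9}
$$

Write $x^\Omega=Z^{(1)}+\dots+Z^{(J)}+Z'$ as a sum of independent Poisson vectors on $\Omega$, with coordinate means $1,\dots,1,b-J$. Each $W_l=AZ^{(l)}$ has law $P$. Define

$$
\beta_0=1,\qquad\beta_l=\prod_{t\le l}\bar g(W_t),\qquad\Gamma=\sum_{l=1}^J\beta_{l-1}g(W_l).
$$

Independence gives $\mathbb E\beta_l^2\le4^{-l}$, so $\|\Gamma\|_{L^2}\le2$.

Apply (9) to $W_1$, conditionally on all the other summands of $y$. Then apply it to $W_2$ in the remainder term, and continue through $W_J$. The result is

$$
\mathbb Ef(y+a_i)=\mathbb E[\Gamma f(y)]+\mathbb E[\beta_Jf(y+a_i)].
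$$

The Poisson identity $\mathbb Eh(x_i+1)=\mathbb E[x_ih(x_i)]/\theta_i$ applies to the first and last expectations. Since $f$ is arbitrary, we obtain

$$
\zeta_i(y)=\mathbb E[\Gamma-1+\beta_Jx_i/\theta_i\mid y],\qquad\mathbb E(\beta_Jx_i/\theta_i)^2\le4^{-J}(1+1/\delta). \tag{10}
$$

Next we use the remaining noise $Z'$ to smooth $\Gamma$. Put

$$
U=\sum_{l=1}^JZ^{(l)},\qquad\Gamma_1(U)=\mathbb E[\Gamma\mid U],\qquad\Gamma_2(x^\Omega)=\mathbb E[\Gamma_1(U)\mid x^\Omega].
$$

Neither function depends on $\theta$. Independence and the tower property give $\mathbb E[\Gamma\mid y]=\mathbb E[\Gamma_2\mid y]$.

We use the classical action of thinning on Charlier polynomials (see [18]). The polynomials $c_t^b$, of degree $t$, defined by

$$
(1+z)^xe^{-bz}=\sum_{t\ge0}\sqrt{b^t/t!}\;c_t^b(x)z^t,
$$

form an orthonormal basis of $L^2(\mathrm{Poi}(b))$. Given $x^\Omega$, the coordinates $U_j$ are independent with laws $\mathrm{Binomial}(x_j,J/b)$. Thus

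$$
\mathbb E[(1+z)^{U_j}e^{-Jz}\mid x^\Omega]=(1+Jz/b)^{x_j}e^{-Jz}.
$$

Comparing coefficients gives $\mathbb E[c_t^J(U_j)\mid x^\Omega]=(J/b)^{t/2}c_t^b(x_j)$.

Expand $\Gamma_1$ in the product basis. Passing to $\Gamma_2$ multiplies each coefficient of total degree $t$ by $(J/b)^{t/2}$. Since $\|\Gamma_1\|_{L^2}\le2$, the part of $\Gamma_2$ of degree at least $r$ has squared norm at most $4(J/b)^r$.

Let $\phi_i$ be the part of $\Gamma_2-1$ of degree less than $r$. The claim follows from (10), because conditional expectation is a contraction in $L^2$. ∎

### C. The risk bound

**Theorem 7.** *Suppose that $r\ge2$ and*

$$
|S|\ge4m^{r-1},\qquad n\delta^2\le(b/J)^r,\qquad n\delta(1+\delta)\le4^J .
$$

*Then every estimator has worst-case risk at least $|S|\delta/(1600\tau)$ over the rate vectors $\lambda=\mu/\tau$ given by (8).*

*Proof.* Call $i\in S$ *good* if $\gamma_i(A)\le1/4$. By Proposition 5, each index is good with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$, at least half of $S$ is good. Fix such an $A$.

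Let $\mathcal V\subseteq\mathbb R^S$ consist of the vectors $u$ supported on good indices with $\sum_iu_i\phi_i=0$. The polynomials $\phi_i$ lie in a space of dimension at most $(|\Omega|+1)^{r-1}\le m^{r-1}$. Hence $\dim\mathcal V\ge|S|/4$.

Let $\Pi$ be the orthogonal projection onto $\mathcal V$, which does not depend on $\theta$. It annihilates the bad coordinates, and also the vector whose good coordinates are $\mathbb E_\theta[\phi_i\mid y]$. Proposition 6 and the hypotheses therefore give

$$
n\,\mathbb E_\theta\|\Pi\zeta(y)\|_2^2\le10|S|/\delta^2 . \tag{11}
$$

We finish with the van Trees argument [19]. Give the $\theta_i$ independent priors with density

$$
\frac2\delta\sin^2\frac{\pi(t-\delta)}{\delta},\qquad t\in[\delta,2\delta].
$$

This density vanishes at both endpoints and has Fisher information $4\pi^2/\delta^2$. Let $\hat\theta_i$ be $\tau\hat\lambda_i$ clipped to $[\delta,2\delta]$. Clipping does not increase the error.

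Let $\Xi$ be the gradient in $\theta$ of the log joint density of $(\theta,y_1,\dots,y_n)$. Integration by parts gives $\mathbb E[(\hat\theta-\theta)\Xi^{\mathsf T}]=I$. The prior score and the $n$ sample scores are mutually uncorrelated, so (11) implies

$$
\mathbb E\|\Pi\Xi\|_2^2\le(4\pi^2+10)|S|/\delta^2\le50|S|/\delta^2 .
$$

By the Cauchy–Schwarz inequality,

$$
\frac{|S|^2}{16}\le(\operatorname{tr}\Pi)^2=\big(\mathbb E\langle\hat\theta-\theta,\Pi\Xi\rangle\big)^2\le\frac{50|S|}{\delta^2}\,\mathbb E\|\hat\theta-\theta\|_2^2 .
$$

Every coordinate error is at most $\delta$, so $\mathbb E\|\hat\theta-\theta\|_1\ge|S|\delta/800$. The prior does not depend on $A$. Averaging over $A$ and dividing by $\tau$ proves the theorem. ∎

## VI. Minimax risk under the heavy-tail condition

Let $\ell=\log(2Nn(1+L\tau))$, let $\lambda_i^\circ=Li^{-1-\alpha}$, and define

$$
\rho_0=\sum_{i=1}^N\min\Big\{\lambda_i^\circ,\sqrt{\frac{\lambda_i^\circ}{n\tau}}\Big\}.
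$$

We will see that $\rho_0$ is the order of the minimax risk with one counter per flow. For $\alpha>1$ and $nL\tau\ge1$, it is of order $\sqrt{L/(n\tau)}$.

For integers $2\le k<K\le N$, put

$$
v_k=L\tau k^{-1-\alpha},\qquad r(K)=\lceil\log_kK\rceil,\qquad\psi(K)=\frac{K\,v_k^{r(K)/2}}{\tau\sqrt n}.
$$

The additional cost of sharing counters is described by

$$
\Psi_k=\begin{cases}0,&v_k\le1,\\[2pt]\displaystyle\max_{k<K\le N}\min\{LK^{-\alpha},\psi(K)\},&v_k>1.\end{cases}
$$

**Theorem 8.** *Let $\alpha>0$, let $k$ be an integer with $\ell\le k<N$, and put $p=\lceil\log_kN\rceil$, so that $2\le p\le2\ell$.*

*(a) If $M\ge Cp^7\ell^2k$, then $R_M^*\le C_\alpha(\rho_0+\Psi_k)$. This is attained by a deterministic matrix and a linear program.*

*(b) If $M\le ck/\ell^2$, then $R_M^*\ge c_\alpha(\rho_0+\Psi_k)$. Moreover, $R_M^*\ge c_\alpha\rho_0$ for every $M$.*

*Proof.* (a) Let $\lambda\in\Sigma_{\alpha,L}$. Its largest entry is at most $L$. For $i\ge2$, its $i$th largest entry is at most $\sigma_{\lfloor i/2\rfloor}(\lambda)/\lceil i/2\rceil\le C_\alpha\lambda_i^\circ$. Hence $\rho(\lambda)\le C_\alpha\rho_0$.

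Set $k'=\lceil24p^4\ell\rceil k$. If $k'\ge N$, use one counter per flow. Otherwise use Algorithm 1 with parameters $(k',p)$. It needs $O(p^7\ell^2k)$ counters and has $q=O(\ell)$. Put

$$
v=\tau\sigma_{k'}(\lambda)/k'\le v_kk/k' .
$$

If $v\le1$, Theorem 4(b) suffices, because

$$
e^{-k'}L\le\frac{L}{1+nL\tau}\le\min\Big\{L,\sqrt{\frac{L}{n\tau}}\Big\}\le\rho_0 .
$$

Suppose that $v>1$. Then $v_k>1$, and $12r^4(1+v)\le v_k/\ell$ for every $r\le p$. With the convention $\psi(k)=0$, we obtain

$$
R(\hat\lambda,\lambda)\le4\sigma_K(\lambda)+C_\alpha\rho_0+C\psi(K),\qquad k\le K\le N.
$$

For $K\le k'$ this follows from Theorem 4(a), and for $K>k'$ from Theorem 4(c) with $r=r(K)$.

Choose the largest $K\in\{k,\dots,N\}$ with $\psi(K)\le LK^{-\alpha}$. Then $\psi(K)\le\Psi_k$. If $K=N$, we have $\sigma_K(\lambda)=0$. Otherwise, maximality gives $\Psi_k\ge L(K+1)^{-\alpha}\ge2^{-\alpha}\sigma_K(\lambda)$. This proves (a).

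(b) We first prove the bound by $\rho_0$, granting the estimator all the individual counts. Put

$$
b_i=\frac{\alpha}{1+\alpha}\lambda_i^\circ,\qquad\Delta_i=\min\Big\{b_i,\sqrt{\frac{b_i}{n\tau}}\Big\}.
$$

An integral comparison shows that $\prod_i[0,b_i]\subseteq\Sigma_{\alpha,L}$. Choose the $\lambda_i$ independently and uniformly from $\{b_i-\Delta_i,b_i\}$. The posterior of $\lambda_i$ depends only on $X_{n,i}$. The Kullback–Leibler divergence of $\mathrm{Poi}(n\tau(b_i-\Delta_i))$ from $\mathrm{Poi}(n\tau b_i)$ is at most $n\tau\Delta_i^2/b_i\le1$. Their total variation distance is thus at most $2^{-1/2}$, and the Bayes risk is at least

$$
\tfrac12(1-2^{-1/2})\sum_i\Delta_i\ge c_\alpha\rho_0 .
$$

It remains to bound the risk below by $c\Psi_k$ when $v_k>1$. Let $J=\lceil2\ell\rceil$. If the constant in the hypothesis is small enough, then $mJ\le k/12$.

Fix $k<K\le N$ and put $r=r(K)$, so that $K>k^{r-1}$. Since $m\le K/2$, we can choose $S\subseteq[N]\setminus\Omega$ with

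$$
|S|=\lfloor K/2\rfloor\ge K/3\ge4m^{r-1}.
$$

In (8), take

$$
b=\tfrac12L\tau m^{-1-\alpha},\qquad\delta=\min\Big\{\tfrac12L\tau K^{-1-\alpha},\ \frac{v_k^{r/2}}{\sqrt n}\Big\}.
$$

The resulting rate vectors have mass at most $\frac12Lm^{-\alpha}$ on $\Omega$ and at most $\frac12LK^{-\alpha}$ on $S$. Their total mass is thus at most $Lm^{-\alpha}$. They also satisfy $\sigma_t\le LK^{-\alpha}$ for $t\ge m$ and $\sigma_t=0$ for $t\ge K$. Hence they belong to $\Sigma_{\alpha,L}$.

Finally,

$$
\frac bJ\ge\frac{v_kk}{2mJ}\ge v_k>1,\qquad n\delta(1+\delta)\le n(1+L\tau)^2\le4^J .
$$

Theorem 7 applies and gives risk at least $\min\{LK^{-\alpha},\psi(K)\}/9600$. Maximizing over $K$ completes the proof. ∎

We record three consequences.

*When sharing is free.* Suppose $k\ge\max\{\ell,(L\tau)^{1/(1+\alpha)}\}$. Then $\Psi_k=0$, so $k$ times a polylogarithmic number of counters perform as well as $N$ dedicated ones, up to a constant factor.

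*A staircase in the number of readings.* Suppose $v_k>1$, and put $n_r=(v_kk^{2+2\alpha})^{r-2}$. For each $r\ge2$ with $k^r<N$, comparing $\psi(K)$ with $LK^{-\alpha}$ gives

$$
\Psi_k\asymp_\alpha\begin{cases}Lk^{-\alpha}\big(v_k^{r-2}/n\big)^{\alpha/(2+2\alpha)},&n_r\le n\le k^{2+2\alpha}n_r,\\[3pt]Lk^{-r\alpha},&k^{2+2\alpha}n_r\le n\le n_{r+1}.\end{cases}
$$

In the first stage, the term $Lk^{-\alpha}$ supplied by (1) is replaced by $Lk^{-\alpha}n^{-\alpha/(2+2\alpha)}$. Each plateau lasts while $n$ grows by a factor of $v_k$. Once $\psi(N)\le LN^{-\alpha}$, we have $\Psi_k=Nv_k^{p/2}/(\tau\sqrt n)$.

*The last reading is not enough.* Using only $Y_n$ amounts to replacing $(n,\tau)$ by $(1,n\tau)$, which does not increase $\ell$. Under the hypotheses of Theorem 8(b), with $v_k>1$, the choice $K=k+1$ then gives risk at least $c_\alpha Lk^{-\alpha}$. Up to logarithmic factors, the first term of (1) is therefore unavoidable for every such estimator, including those of [1], [2].

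## VII. Conclusions

The fluctuations of shared counters reveal flows that their final totals cannot resolve. Cumulants of order $r$ extend the reach of about $k$ counters to $k^r$ flows, at a statistical cost governed by the minnow traffic per counter in one reading interval. For heavy-tailed rates, no fixed binary matrix and no estimator can improve on this tradeoff by more than constant factors in risk and polylogarithmic factors in the number of counters.

These factors do matter near the jumps of $\Psi_k$, such as $v_k=1$, and locating the transitions exactly remains open. The method also needs the intermediate readings to be saved for processing. We have not optimized its constants or evaluated it numerically. Finally, the converse assumes that the matrix stays fixed during the measurement epoch. Determining the minimax risk under a limited budget for changing it is a natural next problem.
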